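# The Price of Computational Efficiency in Offline Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Pessimistic offline reinforcement learning (RL) competes with every covered policy in an actor class, provided the critic class is Bellman complete for that class. Known efficient methods restrict the actor or, like ATAC (Cheng et al., 2022), assume a no-regret oracle for it. We determine what polynomial-time learners can achieve with general classes.

First, the guarantee is NP-hard to attain. Unless NP = RP, no polynomial-time learner reaches even a small constant fraction of the optimal return. This holds with two actions, linear critics, trajectories from the uniform policy, and an optimal policy covered up to a constant density ratio. With constantly many actions, it persists when the actor class contains a greedy policy for every critic.

Second, we give an actor critic that calls only regression and classification oracles, has robust policy improvement, and loses $O(H\sqrt C\,\omega)$ beyond a vanishing statistical error. Here $H$ is the horizon, $C$ measures coverage, and $\omega$ measures how far the actor is from being greedy for *averages* of critics.

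Third, all three exponents in $H\sqrt C\,\omega$ are optimal unless NP = RP. Computationally unbounded learners pay no such term.

## 1 Introduction

Offline RL learns from logged data that cover only part of the environment. Cheng et al. (2022) ask two things of an offline learner. It should not fall below the behavior policy, even with a badly chosen pessimism parameter. It should also match any policy that the data cover.

Statistically, the second goal is well understood. Given an actor class $\Pi$ and a critic class $\mathcal F$ closed under the Bellman operators of $\Pi$, one maximizes a pessimistic value estimate over $\Pi$ (Xie et al., 2021; Jiang and Xie, 2025).

Computationally, much less is known. ATAC delegates the maximization to a no-regret policy optimization oracle. Its authors know an efficient oracle only for softmax policies built from the critics, and they leave open how the quality of the objective trades off against computation. Li, Zhang and Jiang (2026) show that a class of local updates fails for a separately parameterized actor, and that compatible function approximation repairs it. Their negative result leaves room for other algorithms. The basic question has therefore remained open:

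> If supervised learning over $\mathcal F$ and $\Pi$ is easy, is it easy to compete with the covered policies in $\Pi$?

We show that it is not, and we identify the error that efficiency forces.

1. **Hardness (Theorem 4).** Under exact completeness and constant coverage of an optimal policy, any constant-factor approximation is NP-hard, even for learners that may leave $\Pi$. The result survives the assumptions under which fitted Q-iteration solves the fully covered problem. Partial coverage is thus computationally harder than full coverage.
2. **An algorithm (Theorem 5, Proposition 6).** We implement the actor's oracle for arbitrary classes, up to an error $H\sqrt C\,\omega$. The actor repeatedly imitates the data, reweighted by the positive part of the cumulative advantage.
3. **Optimality (Theorem 7).** No efficient learner improves the exponent of $H$, $C$ or $\omega$.

Appendix A discusses related work and the origins of our techniques.

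## 2 Preliminaries

**Markov decision process.** The MDP has horizon $H$, disjoint finite state sets $\mathcal S_1,\dots,\mathcal S_H$, a fixed initial state $s_1$ and a finite action set $\mathcal A$. Rewards $r_h=R(s_h,a_h)\in[0,1]$ sum to at most 1 on every trajectory. A policy $\pi$ has return $J(\pi)$, action values $Q^\pi$ and state-action distributions $d_h^\pi$. We write $\mathbb E_\pi$ for expectation over its trajectories, and
$$f(s,\pi)=\sum_a\pi(a|s)f(s,a),\qquad (\mathcal T^\pi f)(s,a)=R(s,a)+\mathbb E[f(s',\pi)\mid s,a].$$

**Offline RL.** The dataset $\mathcal D$ holds $N\ge3$ independent trajectories of a behavior policy $\mu$. For a function of step $h$, $\|\cdot\|_\mu$ and $\|\cdot\|_{\mathcal D}$ denote its $L_2$ norms under $d_h^\mu$ and under the sample. Coverage is measured by
$$C^\pi=\max_h\|d_h^\pi/d_h^\mu\|_\mu^2\le\max_h\|d_h^\pi/d_h^\mu\|_\infty ,$$
with $C^\pi=\infty$ if $\pi$ leaves the support of the data.

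**Function approximation.** For each $h$ we have a compact class $\mathcal F_h$ of functions $\mathcal S_h\times\mathcal A\to[0,1]$ and a compact class $\Pi_h$ of decision rules. Put $\mathcal F=\prod_h\mathcal F_h$, $\Pi=\prod_h\Pi_h$ and $\mathcal F_{H+1}=\{0\}$.

For every $\xi\in(0,1]$, each $\mathcal F_h$ and $\Pi_h$ has a $\xi$-cover of size at most $(3/\xi)^d$, where $d\ge1$. The metrics are $\|f-f'\|_\infty$ and $\max_s\|\pi(\cdot|s)-\pi'(\cdot|s)\|_1$. For finite classes, $d$ can be taken as the log-cardinality.

**Assumption 1 (Completeness).** $\mathcal T^\pi f\in\mathcal F_h$ for all $h$, $f\in\mathcal F_{h+1}$ and $\pi\in\Pi$.

Let $\bar{\mathcal F}_h$ and $\bar\Pi_h$ be the convex hulls, with products $\bar{\mathcal F}$ and $\bar\Pi$. Since $\mathcal T^\pi f$ is affine in $f$ and in $\pi$, Assumption 1 passes to the hulls. Backward induction then gives $Q^\pi\in\bar{\mathcal F}$ for $\pi\in\bar\Pi$. Drawing one mixture component per step turns any $\pi\in\bar\Pi$ into a random member of $\Pi$ with the same expected return.

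**Computation.** A *regression oracle* takes triples $(s_i,a_i,y_i)$ with real $y_i$ and minimizes $\sum_i(f(s_i,a_i)-y_i)^2$ over $\mathcal F_h$. A *classification oracle* minimizes $\sum_i y_i\,\pi(a_i|s_i)$ over $\Pi_h$. Both may have additive error 1.

A learner may output any program for a policy, including a randomized or history-dependent one. Its running time counts training and one episode of execution.

The following quantity will govern what efficient learners can do. Write $x_+=\max(x,0)$.

**Definition 2 (Greedy error).**
$$\omega=\max_h\ \max_{f\in\bar{\mathcal F}_h}\ \min_{\pi\in\bar\Pi_h}\ \big\|\big(f(s,a)-f(s,\pi)\big)_+\big\|_\mu .$$

The actor only has to match the *logged* actions, but it must be able to do so for each mixture of critics.

**Proposition 3.** In each item, suppose the hypothesis holds for all $h$.

1. If $\Pi_h$ contains a greedy policy for every average of $k$ members of $\mathcal F_h$, then $\omega\le\sqrt{\log|\mathcal A|/(2k)}$. In particular, $\omega=0$ for a convex critic class whose greedy policies lie in $\Pi_h$.
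2. Let $\Pi_h$ contain full-support policies $\{\pi_\theta:\theta\in\mathbb R^k\}$ whose log-probabilities have uniformly bounded Hessians. Suppose that for every $\theta$ and $f\in\mathcal F_h$, some $v$ in a fixed ball satisfies
$$\|f(s,a)-f(s,\pi_\theta)-v^\top\nabla\log\pi_\theta(a|s)\|_\mu\le e .$$
Then $\omega\le e$.

The proof is in Appendix B.5.

## 3 The Hardness of Competing with Covered Policies

### 3.1 The Lower Bound

**Theorem 4.** For every $\eta\in(0,1)$ there are a constant $C=\mathrm{poly}(1/\eta)$ and a family of problems with the following properties.

1. There are two actions and $\mu$ is uniform. Each $\Pi_h$ consists of the two constant rules and the uniform rule.
2. Each $\mathcal F_h$ is linear in $\mathrm{poly}(H)$ known features, with coefficients in an explicit polytope.
3. Assumption 1 holds, and both oracles run in polynomial time.
4. Some $\pi^\star\in\Pi$ has $J(\pi^\star)=1$ and $d_h^{\pi^\star}\le C\,d_h^\mu$ for all $h$.

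Unless NP = RP, no learner with running time $\mathrm{poly}(H)$ achieves $\mathbb E J(\hat\pi)\ge\eta$ throughout the family. Under the randomized exponential time hypothesis, neither does any learner with running time $2^{H^{1-c}}$, for any $c>0$.

The same conclusions hold for a second family with $O(1/\eta)$ actions. It satisfies items 3 and 4, has a known $\mu\in\Pi$, and has a greedy policy in $\Pi_h$ for every $f\in\mathcal F_h$.

**A gap between statistics and computation.** On both families, exhaustive pessimistic search finds an $\varepsilon$-optimal policy from $\mathrm{poly}(H,1/\varepsilon)$ trajectories (see the remark after Lemma 9).

**Partial versus full coverage.** The second family is also complete for the Bellman optimality operator. Under that assumption, fitted Q-iteration needs just $H$ regressions when *all* policies are covered (Chen and Jiang, 2019). Weakening the coverage requirement to one optimal policy makes the problem NP-hard.

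**The discounted setting.** The first family embeds in the discounted model of Cheng et al. (2022), with both of their approximation errors equal to zero (Appendix C.3).

### 3.2 The Construction

It is easy to build an MDP in which a good policy must spell out a satisfying assignment. The obstacle is coverage, since data that cover such a policy would contain the assignment.

We therefore use two versions of the task. The *open* version has few states, is covered, and is easy for a policy that reacts to its state. The *blind* version is hard. Policies that ignore the state have equal values in the two. The critics therefore need not distinguish the versions in advance, and we can hide the route to the open one without violating completeness.

Let $\Phi$ be a system of $m$ constraints on $n$ Boolean variables, each reading at most $w$ variables. Let $\mathrm{val}(x)$ be the fraction satisfied by $x$. Fix integers $1\le\ell\le n$ and $q\ge1$, and put $B=2^\ell$.

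The MDP has a secret key $b\in\{0,1\}^\ell$ and secret labelings $\lambda_1,\dots,\lambda_n:\{0,1\}^n\to\{0,1\}^\ell$. Each labeling is balanced, meaning that all preimages have equal size. The learner knows everything except the secrets. Actions are bits, states include the step index, and $H=\ell+n+qn$.

- **Guess ($\ell$ steps).** The state lists the actions so far. They form a string $g$, which sets a hidden label $y=g\oplus b$.
- **Lock ($n$ steps).** At lock step $t$, the state is uniform on $\lambda_t^{-1}(y)$. Action 1 keeps $y$, and action 0 redraws it uniformly. The state determines $y$ through $\lambda_t$, so the process is Markov. After the lock, the episode enters the open branch if $y=0$ and the blind branch otherwise.
- **Assignment ($q$ rounds of $n$ steps).** The $i$th action of a round is the value $x_i$.
  - In the blind branch, the state lists the earlier actions of the round. The last step of the round pays $\mathrm{val}(x)/q$.
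  - In the open branch, each round starts by drawing a constraint $j$ uniformly. The state shows $j$ and the values already given to its variables. The last step pays $1/q$ if $x$ satisfies constraint $j$.

All other rewards are zero. The actor class and behavior policy are those of item 1.

**Critics.** At guess and lock steps, $\mathcal F_h$ consists of the constants in $[0,1]$.

At step $i$ of round $k$, identify a blind state-action pair with the string $x\in\{0,1\}^i$ of the round's actions, including the current one. Let $o_j(x)$ be the open pair produced by the same actions under constraint $j$. A critic may take any values on open pairs that lie in $[0,(q-k+1)/q]$ and differ pairwise by at most $1/q$. Its values on blind pairs are
$$f(x)=\frac1m\sum_{j=1}^m f(o_j(x)).\tag{1}$$

**The second family.** Take $q=1$ and add a secret $\sigma\in\{1,\dots,B\}$. At every step, add $B$ actions called *bets*, which $\mu$ never takes. Bet $k$ pays $\mathbf 1\{k=\sigma\}$ and leads to an absorbing state $\bot$ with no further reward.

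Add the constant bets to $\Pi_h$. Extend each critic in $B$ ways, one for each $\sigma'$: set $f(s,\text{bet }k)=\mathbf 1\{k=\sigma'\}$ for $s\ne\bot$, and $f(\bot,\cdot)=0$.

Appendix C verifies the properties of both families and converts a successful learner into a satisfiability algorithm.

## 4 Regret-Matching Actor Critic

We now show that greedy error is the only obstruction to efficiency.

### 4.1 Algorithm

For $\pi\in\bar\Pi$ and $f\in\bar{\mathcal F}$, define the advantage and the temporal difference error
$$A_h^{\pi,f}(s,a)=f_h(s,a)-f_h(s,\pi),\qquad \widehat\Delta_h^{\pi,f}=f_h(s_h,a_h)-r_h-f_{h+1}(s_{h+1},\pi).$$
With $\mathcal G_h=\bar{\mathcal F}_h-\bar{\mathcal F}_h$, put
$$\mathcal L_{\mathcal D}(\pi,f)=-\sum_h\mathbb E_{\mathcal D}\big[A_h^{\pi,f}\big],\qquad \mathcal E_h(\pi,f)=\max_{u\in\mathcal G_h}\mathbb E_{\mathcal D}\big[2u\widehat\Delta_h^{\pi,f}-u^2\big].$$
The first is the relative pessimism objective of ATAC. The second estimates the squared Bellman error and is convex in $f$.

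For a failure probability $\delta$ and a large absolute constant $c_0$, set
$$\varepsilon_N=\frac{d\log(3N)+\log(2H/\delta)}{N},\qquad 
\alpha=\begin{cases}c_0\,\varepsilon_N&\text{if every }\mathcal F_h\text{ is convex},\\ c_0\sqrt{\varepsilon_N}&\text{otherwise.}\end{cases}$$

**Algorithm 1 (RMAC).** The inputs are $\mathcal D$, a coefficient $\beta\ge0$ and a number of iterations $K$. All minimizations are to accuracy $1/N$. Start with weights $W_{1,h}\equiv1$. For $t=1,\dots,K$:

1. *Actor.* For each $h$, let $\pi_{t,h}$ minimize over $\pi\in\bar\Pi_h$
$$\max_{f\in\bar{\mathcal F}_h}\mathbb E_{\mathcal D}\big[W_{t,h}(s_h,a_h)\,\big(f(s_h,a_h)-f(s_h,\pi)\big)\big].\tag{2}$$
2. *Critic.* Let $f_t$ minimize over $f\in\bar{\mathcal F}$
$$\Psi(\pi_t,f)=\mathcal L_{\mathcal D}(\pi_t,f)+\beta\sum_h\big(\mathcal E_h(\pi_t,f)-\alpha\big)_+ .\tag{3}$$
3. *Weights.* Set $W_{t+1,h}=\big(\sum_{j\le t}A_h^{\pi_j,f_j}\big)_+$.

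Output the iterate $\hat\pi=\pi_t$ with the largest $\mathcal L_{\mathcal D}(\pi_t,f_t)$.

The first iterate is adversarial imitation of the data. Later iterates imitate the logged actions that the critics have, in total, preferred to the actor's choices. The algorithm needs no knowledge of $\mu$, $C^\pi$ or $\omega$.

### 4.2 Theoretical Guarantees

From here on, $c$ denotes an absolute constant that may change between occurrences.

**Theorem 5.** Suppose Assumption 1 holds, and run Algorithm 1 with $K=\beta=N$. It uses $\mathrm{poly}(N,H,|\mathcal A|)$ oracle calls, function evaluations and arithmetic operations. With probability at least $1-\delta$, every policy $\pi$, whether or not it lies in $\Pi$, satisfies
$$J(\pi)-J(\hat\pi)\le c\,H\sqrt{C^\pi}\,\big(\omega+\sqrt\alpha\,\log N\big).$$

The statistical term is $\tilde O(H\sqrt{C^\pi d/N})$ for convex critics and arbitrary actors. In general it is $\tilde O(H\sqrt{C^\pi}(d/N)^{1/4})$.

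**Comparison with prior theoretical results.** The bound for ATAC contains the regret of an assumed actor oracle, and its critic solves a nonconvex minimax problem. Theorem 5 reduces both steps to supervised learning.

The least-squares update of Li, Zhang and Jiang (2026) needs a smooth actor and pays a compatible approximation error. By Proposition 3, $\omega$ is at most the square root of any uniform bound on their squared error. Their method accommodates large action spaces. Our sample complexity has no explicit dependence on $|\mathcal A|$, but our running time does.

**Robust policy improvement.** Safety depends on neither $\omega$ nor $\beta$.

**Proposition 6.** Suppose $\mu\in\Pi$ and $Q^\pi\in\mathcal F$ for all $\pi\in\Pi$. With probability at least $1-\delta$, for all $\beta\ge0$ and $K\ge1$,
$$J(\hat\pi)\ge J(\mu)-cH\sqrt{\varepsilon_N}.$$

**Optimality.** Say that $g(H,C,\omega)$ is an *achievable error floor* if some learner does the following on every problem satisfying Assumption 1. Given $C$ and $\varepsilon$, it runs in time $\mathrm{poly}(H,|\mathcal A|,d,C,1/\varepsilon)$, counting oracle calls and function evaluations at unit cost. Its output satisfies
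$$\mathbb E J(\hat\pi)\ge J(\pi)-\varepsilon-g(H,C,\omega)\qquad\text{for all }\pi\in\Pi\text{ with }C^\pi\le C .$$

**Theorem 7.** Assume NP $\ne$ RP, and let $e_1,e_2\ge0$ and $e_3>0$. A constant multiple of $H^{e_1}C^{e_2}\omega^{e_3}$ is an achievable error floor if and only if
$$e_3\le1,\qquad e_1\ge e_3,\qquad e_2\ge e_3/2 .$$

Without the limit on running time, the floor is zero. The convex hull of critics in Definition 2 is also necessary. The second family of Theorem 4 would have greedy error zero if only individual critics were counted.

**Proof sketch.** The critic analysis reduces Theorem 5 to bounding $\sum_h\mathbb E_\pi[\bar A_h]$, where $\bar A_h$ is the advantage averaged over iterations. This is the average regret of ATAC's oracle, and it is measured under an unknown distribution. Coverage bounds each term by $\sqrt{C^\pi}\,\|(\bar A_h)_+\|_\mu$.

It therefore suffices to drive the vector of sample advantages toward the nonpositive orthant. Blackwell's condition for approaching that orthant is exactly the game (2). By the minimax theorem, the value of this game can be bounded by answering one mixed critic at a time, which is what $\omega$ measures.

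## 5 Discussion and Conclusion

The statistical theory of pessimism allows the actor class to be as small as one likes, as long as it contains a good covered policy. Efficient learning needs more: the actor must also be able to respond to mixtures of critics. In the worst case, falling short by $\omega$ costs $H\sqrt C\,\omega$. Matching the behavior policy requires no such condition.

Several questions remain. Our rate for nonconvex critics is $N^{-1/4}$, and we do not claim that it is optimal. Theorem 5 assumes exact completeness and measures coverage by density ratios, whereas ATAC allows approximation errors and a coefficient adapted to $\mathcal F$. We have not evaluated the algorithm empirically. We also do not know whether Assumption 1 alone permits efficient learning when every policy is covered.

## Appendix A. Related Works

Efficient pessimism is known for softmax actors induced by the critics (Xie et al., 2021; Zanette et al., 2021), under linear Bellman completeness (Golowich and Moitra, 2024), and in contextual bandits (Wang et al., 2024). The closest work on separately parameterized actors is Li, Zhang and Jiang (2026), discussed above.

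Errors like $\omega$ go back to Kakade and Langford (2002). Without a critic class, policy completeness cannot be relaxed to policy realizability even statistically (G. Li, 2026). With a complete critic class, we find that its role is purely computational.

Computational lower bounds for RL include Kane et al. (2022) and Golowich, Moitra and Rohatgi (2024). The closest is Karimi and Tan (2025), who prove NP-hardness with a generative model when a restricted policy class has linear values. Their setting has no coverage assumption, and our blind branch is essentially their MDP. The open branch is the random-clause construction of Papadimitriou and Tsitsiklis (1987) with the state made visible.

The lock adapts the hidden partitions of Foster et al. (2022) and the resampling device of Jia et al. (2024). Liu et al. (2026) combine these with unobserved actions to prove a *statistical* lower bound under optimality completeness. The new step here is to join the two branches through (1), which yields completeness and coverage together with computational hardness.

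Our critic follows ATAC, using a dual form of the Bellman error (Antos et al., 2008; Dai et al., 2018). The actor combines regret matching (Blackwell, 1956; Hart and Mas-Colell, 2000) with the imitation game of Syed and Schapire (2007). Clipped cumulative advantages appear in Jin et al. (2018), and advantage-weighted imitation in Peng et al. (2019).

## Appendix B. Guarantees of the Algorithm

We may assume $\varepsilon_N\le1$, since the bounds are otherwise trivial. Then $\alpha\ge\varepsilon_N\ge1/N$.

### B.1 Concentration Analysis

**Lemma 8.** With probability at least $1-\delta$, the following hold for all $h$, $\pi\in\bar\Pi$, $f\in\bar{\mathcal F}$ and $u\in\mathcal G_h$.

(a) $|(\mathbb E_{\mathcal D}-\mathbb E_\mu)A_h^{\pi,f}|\le c\sqrt{\varepsilon_N}$.

(b) $|(\mathbb E_{\mathcal D}-\mathbb E_\mu)[2u\widehat\Delta_h^{\pi,f}-u^2]|\le\frac12\|u\|_\mu^2+\alpha$.

(c) Each of $\|(A_h^{\pi,f})_+\|_{\mathcal D}$ and $\|(A_h^{\pi,f})_+\|_\mu$ is at most $c$ times the other plus $c\sqrt{\varepsilon_N}\log N$.

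*Proof.* Fix $1/N$-covers of the classes. Replacing critics and policies by cover elements changes each quantity by $O(1/N)$.

(a) The deviation is affine in $f_h$ and in $\pi_h$ separately. Its absolute value is therefore maximized on $\mathcal F_h\times\Pi_h$. Apply Hoeffding's inequality and a union bound over the covers.

(b) For general classes, consider $2u\widehat\Delta_h^{\pi,f}-uu'$ with $u,u'\in\mathcal G_h=\mathrm{conv}(\mathcal F_h-\mathcal F_h)$. This is separately affine in $u,u',f_h,f_{h+1}$ and $\pi_{h+1}$. The argument of (a) bounds its deviation by $c\sqrt{\varepsilon_N}$.

For convex classes, $\bar{\mathcal F}=\mathcal F$ and $\mathcal G_h=\mathcal F_h-\mathcal F_h$. The deviation is affine in $\pi_{h+1}$ and the claimed bound does not involve $\pi$, so we may take $\pi\in\Pi$. The integrand is at most $5|u|$ in absolute value. Bernstein's inequality over the covers bounds the deviation by $c\|u\|_\mu\sqrt{\varepsilon_N}+c\varepsilon_N\le\frac12\|u\|_\mu^2+c_0\varepsilon_N$.

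(c) We use the sampling argument of Schapire et al. (1998). Let $\mathcal X$ be the finite set of advantages formed from cover elements. Every $A_h^{\pi,f}$ is uniformly within $2/N$ of some $x\in\mathrm{conv}\,\mathcal X$, so it suffices to treat such $x$.

Let $\theta$ range over $2^{-1},\dots,2^{-\lceil\log_2N\rceil}$, and put $k_\theta=\lceil32\theta^{-2}\log N\rceil$. Let $P,P'$ be the population and empirical measures, in either order. Multiplicative Chernoff bounds and a union bound give
$$P(g>3\theta/4)\le2P'(g>3\theta/4)+ck_\theta\varepsilon_N$$
for every $\theta$ and every average $g$ of $k_\theta$ members of $\mathcal X$.

Draw these members independently with mean $x$. At any fixed point, each of the events $g-x\ge\theta/4$ and $x-g\ge\theta/4$ has probability at most $1/N$, by Hoeffding's inequality. Averaging over $g$ gives
$$P(x>\theta)\le2P'(x>\theta/2)+ck_\theta\varepsilon_N .$$
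For $x\in[-1,1]$ we have
$$x_+^2\le N^{-2}+4\sum_\theta\theta^2\mathbf 1\{x>\theta\},\qquad\sum_\theta\theta^2\mathbf 1\{x>\theta/2\}\le6x_+^2 .$$
Hence $\mathbb E_P[x_+^2]\le48\,\mathbb E_{P'}[x_+^2]+c\varepsilon_N\log^2N$. ∎

Sections B.2 and B.3 work on this event.

### B.2 Decomposition of Performance Difference

**Lemma 9.** Let $\pi'\in\bar\Pi$, and let $f$ minimize $\Psi(\pi',\cdot)$ to accuracy $1/N$. If $Q^{\pi'}\in\bar{\mathcal F}$, then for every $\beta\ge0$,
$$\mathcal L_{\mathcal D}(\pi',f)\le J(\pi')-J(\mu)+cH\sqrt{\varepsilon_N}.\tag{4}$$
If Assumption 1 holds and $\beta\ge1/\alpha$, then for every policy $\pi$,
$$J(\pi)-J(\mu)\le\mathcal L_{\mathcal D}(\pi',f)+\sum_h\mathbb E_\pi\big[A_h^{\pi',f}\big]+cH\sqrt{C^\pi\alpha}.\tag{5}$$

*Proof.* For any critic $f$, put $\Delta_h=f_h-\mathcal T^{\pi'}f_{h+1}$. Telescoping gives, for any $\pi$,
$$J(\pi)-f_1(s_1,\pi')=\sum_h\mathbb E_\pi\big[A_h^{\pi',f}-\Delta_h\big].$$
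Subtract the same identity for $\mu$. With $\mathcal L_\mu$ denoting the population version of $\mathcal L_{\mathcal D}$,
$$J(\pi)-J(\mu)=\mathcal L_\mu(\pi',f)+\sum_h\mathbb E_\pi\big[A_h^{\pi',f}\big]+\sum_h(\mathbb E_\mu-\mathbb E_\pi)[\Delta_h].\tag{6}$$
Taking $\pi=\pi'$ and $f=Q^{\pi'}$ shows that $\mathcal L_\mu(\pi',Q^{\pi'})=J(\pi')-J(\mu)$.

Next, $\mathbb E_\mu[2u\widehat\Delta_h^{\pi',f}-u^2]=2\mathbb E_\mu[u\Delta_h]-\|u\|_\mu^2$. For $Q^{\pi'}$ we have $\Delta_h=0$, so Lemma 8(b) gives $\mathcal E_h(\pi',Q^{\pi'})\le\alpha$. The penalty thus vanishes at $Q^{\pi'}$, and the approximate minimizer $f$ satisfies
$$\Psi(\pi',f)\le\mathcal L_{\mathcal D}(\pi',Q^{\pi'})+1/N .\tag{7}$$
Dropping the penalty and applying Lemma 8(a) proves (4).

Since $|\mathcal L_{\mathcal D}|\le H$, (7) also bounds the penalty at $f$ by $3H$. For $\beta\ge1/\alpha$, this gives $\sum_h\mathcal E_h(\pi',f)\le4H\alpha$.

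Completeness puts $\Delta_h$ in $\mathcal G_h$. Taking $u=\Delta_h$ in Lemma 8(b) gives $\mathcal E_h(\pi',f)\ge\frac12\|\Delta_h\|_\mu^2-\alpha$. Hence $\sum_h\|\Delta_h\|_\mu^2\le10H\alpha$.

By Cauchy–Schwarz, the last sum in (6) is at most $\sqrt{C^\pi}\sum_h\|\Delta_h\|_\mu\le H\sqrt{10C^\pi\alpha}$. Lemma 8(a) now gives (5). ∎

*Remark.* For $\pi'=\pi$, the advantage term in (5) vanishes. So exhaustive search for the $\pi'\in\Pi$ whose critic gives the largest $\mathcal L_{\mathcal D}$ has error at most $cH\sqrt{C^\pi\alpha}$ against every $\pi\in\Pi$. This is a version of the guarantee of Xie et al. (2021), and it does not involve $\omega$.

### B.3 Performance Guarantee

**Lemma 10 (Actor regret).** Let $f_1,\dots,f_K\in\bar{\mathcal F}$ be any adaptively chosen critics. Let the policies follow steps 1 and 3 of Algorithm 1. For every $h$ and every policy $\pi$,
$$\frac1K\sum_{t=1}^K\mathbb E_\pi\big[A_h^{\pi_t,f_t}\big]\le c\sqrt{C^\pi}\,\big(\omega+\sqrt{\varepsilon_N}\log N+K^{-1/2}\big).$$

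*Proof.* Fix $h$. Write $A_t=A_h^{\pi_t,f_t}$, $S_t=\sum_{j\le t}A_j$ and $Z_t=\|(S_t)_+\|_{\mathcal D}$.

By Definition 2 and Lemma 8(c), every $f\in\bar{\mathcal F}_h$ has a response $\pi'\in\bar\Pi_h$ with
$$\|(A_h^{\pi',f})_+\|_{\mathcal D}\le\hat\omega:=c(\omega+\sqrt{\varepsilon_N}\log N).$$
With weights $(S_t)_+$, this response holds the payoff in (2) to at most $\hat\omega Z_t$, by Cauchy–Schwarz.

The payoff is affine in each player, and both strategy sets are compact and convex. By the minimax theorem, a single policy achieves the same bound against all critics. Therefore
$$\mathbb E_{\mathcal D}[(S_t)_+A_{t+1}]\le\hat\omega Z_t+1/N .$$
Using $(x+y)_+^2\le(x_++y)^2$ and $|A_{t+1}|\le1$, we get
$$Z_{t+1}^2\le Z_t^2+2\hat\omega Z_t+3\le(Z_t+\hat\omega)^2+3 .$$
Since $Z_1\le1$, induction gives $Z_t\le t\hat\omega+\sqrt{3t}$.

The average $S_K/K$ is a convex combination of advantages. It is therefore within $2/N$ of $\mathrm{conv}\,\mathcal X$, and the comparison proved in Lemma 8(c) applies to it. Thus $\|(S_K/K)_+\|_\mu\le c(\hat\omega+K^{-1/2})$. Finally,
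$$\mathbb E_\pi[S_K/K]\le\sqrt{C^\pi}\,\|(S_K/K)_+\|_\mu .\qquad∎$$

*Proof of Theorem 5.* Average (5) over the iterates and apply Lemma 10 with $K=N$:
$$J(\pi)-J(\mu)\le\max_t\mathcal L_{\mathcal D}(\pi_t,f_t)+cH\sqrt{C^\pi}(\omega+\sqrt\alpha\log N).$$
By (4), the maximum is at most $J(\hat\pi)-J(\mu)+cH\sqrt{\varepsilon_N}$. Section B.4 bounds the running time. ∎

*Proof of Proposition 6.* The function $Q^\pi$ is affine in each decision rule of $\pi$. Realizability therefore extends to the hulls, and (4) applies.

Since $\mathbb E_\mu[A_h^{\mu,f}]=0$, Lemma 8(a) shows that $\mu$ has objective at most $c\sqrt{\varepsilon_N}$ in (2) when $W\equiv1$. Hence $\mathcal L_{\mathcal D}(\pi_1,f_1)\ge-cH\sqrt{\varepsilon_N}$. The selected iterate has at least this value, and (4) finishes the proof. ∎

### B.4 Implementation with Supervised Learning Oracles

Only values at sampled states matter. So all optimization is over compact convex sets $X\subseteq[-1,1]^k$ with $k\le NH|\mathcal A|$. Iterates are stored as convex combinations of oracle outputs, which defines them at every state.

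*Linear minimization.* Regression with labels $-\Lambda v$ minimizes $\|f\|^2+2\Lambda\langle v,f\rangle$ up to 1. It thus minimizes $\langle v,f\rangle$ over $\bar{\mathcal F}_h$ up to $(k+1)/(2\Lambda)$. Classification with scaled costs does the same for $\bar\Pi_h$. Products and differences of sets inherit linear minimization.

*Projection.* Apply Frank–Wolfe to $\|x-z\|^2$ on $X$. After $T$ linear minimizations of accuracy $O(k/T)$, its objective error is $O(k/T)$ (Jaggi, 2013, Theorem 1). The squared distance to the exact projection is at most this error.

*Convex minimization.* Let $F$ be a maximum of affine functions with slopes of norm at most $G$. At a point $x_i$, find a piece within $\xi$ of the maximum, with slope $g_i$. Take $x_{i+1}\in X$ within distance $\zeta$ of the projection of $x_i-\nu g_i$. For every $x\in X$,
$$\|x_{i+1}-x\|^2\le\|x_i-\nu g_i-x\|^2+4\sqrt k\,\zeta .$$
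Summing shows that the average of $T$ iterates has suboptimality at most
$$\xi+\frac{2k}{\nu T}+\frac{\nu G^2}{2}+\frac{2\sqrt k\,\zeta}{\nu}.$$
This is at most $6\xi$ for $\nu=\xi/G^2$, $\zeta=\nu\xi/\sqrt k$ and $T\ge k/(\nu\xi)$.

Both (2) and (3) have this form, with $G$ polynomial in $N,H,K$ and $\beta$. For (2), one linear minimization finds a near-maximal piece. For (3), note that $2u\widehat\Delta-u^2=\widehat\Delta^2-(u-\widehat\Delta)^2$. A near-maximal piece therefore comes from projecting the sample vector $\widehat\Delta_h$ onto the evaluations of $\mathcal G_h$, and comparing the resulting value with $\alpha$. Taking $\xi=1/(6N)$ gives the claimed cost.

### B.5 Proof of Proposition 3

1. Fix $f\in\bar{\mathcal F}_h$. Let $g$ be the average of $k$ independent members of $\mathcal F_h$, each with mean $f$. Let $\pi_g\in\Pi_h$ be greedy for $g$, and put $\pi=\mathbb E\,\pi_g$. Then
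$$f(s,a)\le\mathbb E\,g(s,\pi_g)\le f(s,\pi)+\mathbb E\max_{a'}(g-f)(s,a').$$
The last term is at most $\sqrt{\log|\mathcal A|/(2k)}$ by the sub-Gaussian maximal inequality.

2. The hypothesis extends to $f\in\bar{\mathcal F}_h$ by averaging the vectors $v$. Fix such an $f$ and iterate $\theta_{t+1}=\theta_t+v_t/\sqrt T$. Let $\rho_t$ be the residual at $\theta_t$, so that $\|\rho_t\|_\mu\le e$. By Taylor's theorem,
$$\log\frac{\pi_{\theta_{t+1}}(a|s)}{\pi_{\theta_t}(a|s)}\ge\frac{f(s,a)-f(s,\pi_{\theta_t})-\rho_t(s,a)}{\sqrt T}-O(1/T).$$
Sum over $t\le T$ and use $\pi_{\theta_{T+1}}\le1$. The average policy $\pi$ satisfies $f(s,a)-f(s,\pi)\le\frac1T\sum_t|\rho_t(s,a)|+O(T^{-1/2})$. Take positive parts and norms, and let $T\to\infty$. ∎

## Appendix C. Proofs of the Lower Bounds

### C.1 Properties of the Construction

**Lemma 11.** Let $\Phi$ be satisfiable. For all values of the secrets, both families satisfy Assumption 1 and contain a policy $\pi^\star\in\Pi$ with $J(\pi^\star)=1$ and $d_h^{\pi^\star}\le2^{w+1}B\,d_h^\mu$. For constant $w$ and $B$, the oracles run in polynomial time and $d=O(m)$. The first family has $\omega\le1/q$. In the second, every critic has a greedy policy in $\Pi_h$.

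*Proof.* **Completeness.** Consider the first family. A rule in $\Pi_{h+1}$ draws an action $a$ independently of the state. Fix $f\in\mathcal F_{h+1}$.

- If step $h+1$ is a guess or lock step, then $f$ is constant, and so is $\mathcal T^\pi f$.
- Suppose steps $h$ and $h+1$ lie in the same round. Then
$$(\mathcal T^\pi f)(x)=\mathbb E_a f(xa)=\frac1m\sum_j\mathbb E_a f(o_j(xa))=\frac1m\sum_j(\mathcal T^\pi f)(o_j(x)),$$
so (1) holds. The values of $\mathcal T^\pi f$ are averages of values of $f$, so the range conditions hold too.
- Suppose step $h+1$ begins a round. By (1), the expected next value is the same number $v=\frac1m\sum_j\mathbb E_af(o_j(a))$ in both branches. If $h$ is the last lock step, then $\mathcal T^\pi f\equiv v$, whatever the secrets are. If $h$ ends round $k$, then $\mathcal T^\pi f=v+R$ with $0\le v\le(q-k)/q$. The reward satisfies (1) and lies in $[0,1/q]$, so $v+R\in\mathcal F_h$.
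- For $h=H$, the last argument applies with $v=0$.

In the second family, $\mathcal T^\pi f$ vanishes at $\bot$ and equals $\mathbf 1\{k=\sigma\}$ on bet $k$ elsewhere. On the original pairs it is as above, unless $h<H$ and $\pi$ bets at step $h+1$. In that case it is the constant 0 or 1, which is an original critic because $q=1$. So $\mathcal T^\pi f$ is always an original critic extended by $\sigma$.

**Coverage.** Let $\pi^\star$ guess $b$, keep the label, and play a satisfying assignment in every round. Its return is 1.

At guess steps, the density ratio is at most $B$. Under $\mu$ the label is always uniform, so lock states are uniform and the ratio there is at most $2B$. Each open pair has probability at least $1/(Bm2^{w+1})$ under $\mu$ and at most $1/m$ under $\pi^\star$. The policy $\pi^\star$ never enters the blind branch.

**Oracles.** Classification enumerates $\Pi_h$. A critic is linear in its at most $m2^{w+1}$ values on open pairs, which range over an explicit polytope. Regression is thus one convex quadratic program, or $B$ of them in the second family.

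**Greedy error.** In the first family, all values of a critic at a given step lie in an interval of length $1/q$. So $\omega\le1/q$. In the second, betting on $\sigma'$ is greedy for every critic extended by $\sigma'$. ∎

### C.2 From a Learner to an Assignment

**Lemma 12.** Suppose a learner runs in time $T$ and has $\mathbb EJ(\hat\pi)\ge v$ for all values of the secrets. For any $\kappa\ge0$, a randomized algorithm given only $\Phi$ finds an assignment with $\mathrm{val}(x)>\kappa$ with probability at least
$$v-\kappa-2/B-2nBT^22^{-n}.$$
It runs in time polynomial in $T$, $H$ and the size of $\Phi$.

*Proof.* Draw the secrets independently and uniformly. The *real experiment* generates $T$ training episodes, runs the learner, and then runs its policy for one test episode. The expected test return is at least $v$.

The *simulation* is the same except for two changes. Lock states are independent uniform strings. Each episode that passes the lock enters the open branch by an independent coin of bias $1/B$. The simulation needs neither the labelings nor a satisfying assignment, so it is efficient. We couple the two experiments in two steps.

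First, expose the real experiment in time order, together with the hidden labels. Suppose $k\le T$ distinct strings have appeared at lock step $t$. Given the past, $\lambda_t$ is uniform among the balanced labelings that agree with their labels. This is because every such labeling gives the past the same likelihood.

The next string at step $t$ therefore repeats an old one with probability at most $kB2^{-n}$. Otherwise, by symmetry, it is uniform among unseen strings. An independent uniform string has both properties too. So, except with probability $nBT^22^{-n}$, we may replace all lock states by independent uniform strings. The labels still evolve as hidden variables.

Second, replace $b$ by a fresh independent key in each training episode. This matters only if the episode plays action 1 at all $n$ lock steps. The probability that some training episode does so is at most $T2^{-n}$.

Now every episode has its own key, which is independent of everything observed before that episode leaves the lock. Its final label is either $g$ shifted by that key or a fresh draw. In both cases it is uniform and independent of those observations. This is the simulation. Its expected test return is thus at least $v-2nBT^22^{-n}$.

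In the simulated test episode, the return is at most $\kappa$ unless one of three events occurs.

1. The episode enters the open branch. This has probability at most $1/B$.
2. It wins a bet. This also has probability at most $1/B$, because nothing observed before the first bet depends on $\sigma$.
3. Some round in the blind branch produces an $x$ with $\mathrm{val}(x)>\kappa$.

Returns are at most 1, so the third event has at least the stated probability. ∎

### C.3 Proof of Theorem 4

We use the PCP theorem in its nearly linear form (Dinur, 2007). There are a constant $\kappa_0<1$ and a polynomial-time map from 3-CNF formulas with $n_0$ clauses to 3-CNF formulas of size $n_0\,\mathrm{polylog}\,n_0$. Satisfiable formulas stay satisfiable. Unsatisfiable ones map to formulas with $\max_x\mathrm{val}(x)\le\kappa_0$.

Add unused variables so that the number $n$ of variables is at least $n_0$ and at least the number of clauses. Let $\Phi$ consist of the conjunctions of all ordered $t$-tuples of clauses. This raises $\mathrm{val}$ to the power $t$, with $w=3t$ and $m\le n^t$.

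Choose the least $t$ with $\kappa:=\kappa_0^t\le\eta/4$, the least power of two $B\ge8/\eta$, and $q=1$. The families consist of the problems built from satisfiable $\Phi$. Lemma 11 gives their stated properties, with $C=2^{3t+1}B=\mathrm{poly}(1/\eta)$ and $H=\ell+2n$.

Suppose a learner achieves return $\eta$ in time $T\le2^{n/3}$. Given any formula, run the simulation of Lemma 12, stopping the learner after $T$ steps. Accept if an assignment with $\mathrm{val}(x)>\kappa$ appears. An unsatisfiable formula is never accepted. A satisfiable one is accepted with probability at least $\eta/2-o(1)$, which repetition amplifies.

If $T=\mathrm{poly}(H)$, this gives NP = RP. If $T=2^{H^{1-c}}$, it decides 3-SAT in randomized time $2^{o(n_0)}$. By the sparsification lemma (Impagliazzo et al., 2001), that contradicts the randomized exponential time hypothesis. ∎

**The discounted model.** Take the first family with $q=1$ and set $\gamma=1-1/H$. After step $H$, add an absorbing state where rewards and critics vanish and all policies act uniformly. Policies are stationary because states contain their step index.

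Each $\mathcal F_h$ is closed under multiplication by $\gamma$, and only step $H$ pays a reward. Completeness and realizability therefore remain exact. Density ratios are unchanged, and returns are multiplied by $\gamma^{H-1}\ge1/e$. Each trajectory supplies one independent transition from the discounted occupancy of $\mu$. So the lower bound carries over.

### C.4 Proof of Theorem 7

*Sufficiency.* Apply Theorem 5 with $\delta=\varepsilon/2$ and $N=\mathrm{poly}(H,d,C,1/\varepsilon)$. This achieves the floor $\min\{1,cH\sqrt C\omega\}$. For $e_3\le1$, that is at most $(cH\sqrt C\omega)^{e_3}$. Since $H,C\ge1$, larger $e_1$ and $e_2$ only weaken the bound.

*Necessity.* Use the first family with the constants $t$, $\kappa$ and $B$ chosen above for $\eta=1/2$. By Lemma 12, a $\mathrm{poly}(n)$-time learner that obtains half the optimal return implies NP = RP.

Suppose $g=O(H^{e_1}C^{e_2}\omega^{e_3})$ is achievable. Each violated inequality yields such a learner. Below, $k$ is a sufficiently large constant.

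- **Case $e_1<e_3$.** Take $q=n^k$ rounds. Then $C$ is constant, $H\le3qn$ and $\omega\le1/q$. So $g=O(n^{e_1}q^{e_1-e_3})\to0$. Use $\varepsilon=1/4$.

- **Case $e_2<e_3/2$.** Take $q=1$ and prepend a step with one state. Action 1 starts the original problem. Action 0 leads to an absorbing state where rewards and critics vanish. Let $\mu$ choose action 1 with probability $p=n^{-k}$.

  At the new step, critics assign 0 to action 0 and any value in $[0,1]$ to action 1. The actor class there consists of $\mu$ and the two constant rules. Completeness and the proof of Lemma 12 are unaffected.

  Action 1 is greedy at the new step. Later advantages vanish outside an event of $\mu$-probability $p$. Hence $\omega\le\sqrt p$ and $C=O(1/p)$, so $g=O(n^{e_1}p^{e_3/2-e_2})\to0$. Use $\varepsilon=1/4$.

- **Case $e_3>1$.** Take $q=1$ and multiply all rewards and critics by $\tau=n^{-k}$. The optimal return is $\tau$, $C$ is constant and $\omega\le\tau$. So $g/\tau=O(n^{e_1}\tau^{e_3-1})\to0$. Use $\varepsilon=\tau/4$, and apply Lemma 12 after dividing rewards by $\tau$.

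In each case, $H$, $d$, $C$ and $1/\varepsilon$ are polynomial in $n$, and the oracles run in polynomial time. For large $n$, the learner therefore obtains half the optimal return in time $\mathrm{poly}(n)$. This contradicts NP $\ne$ RP. ∎
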